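# Spurious Local Optima in Matrix Autoregression: A Sharp Predictability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix autoregression $X_t=AX_{t-1}B'+E_t$ is fitted by optimizing a nonconvex criterion, and existing guarantees of reaching the right solution rely on a good starting value. We ask which processes actually have spurious local optima. For errors with a Kronecker covariance, neither the population least squares criterion nor the population likelihood has any if the largest canonical correlation between $X_t$ and $X_{t-1}$ is below $2\sqrt2/3\approx0.943$. This holds in all dimensions, and the constant is sharp for both criteria. The sharp boundary for an arbitrary error covariance is also found. Below the boundary, at fixed signal strength, a Gaussian series of $m\times n$ matrices with length of order $m+n$ gives each sample criterion a single local optimum. Iterated least squares then finds its optimum from almost every starting value.

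## 1 Introduction

A standard model for a time series of $m\times n$ matrices is the bilinear autoregression MAR(1) of Chen, Xiao and Yang (2021),
$$X_t=AX_{t-1}B'+E_t. \tag{1}$$
Its parsimony has a computational price, since the estimation criteria are not convex. Chen et al. update one coefficient matrix at a time and warn that the iteration can stop at a local minimum. They start it from a projection of the unrestricted vector autoregression, which requires at least $mn$ observations.

Two lines of later work bear on this difficulty. The first constructs starting values under additional structure. Fan, Zhang and Wang (2025) prove local convergence of gradient descent for a reduced-rank model. Xu, Sarkar, Khare and Michailidis (2026) show that regularized alternating least squares converges to a stationary point, which is accurate after a penalized initialization.

The second line concerns low-rank recovery in general, of which (1) is a rank-one instance. A restricted isometry constant below $1/2$, that is, a restricted condition number below 3, excludes spurious local minima, and this bound is sharp (Zhang, Sojoudi and Lavaei, 2019; Zhang, Bi and Lavaei, 2021). McRae and Zhang (2026) give sharp extensions to noisy and penalized problems.

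In this paper we ask which MAR(1) processes have spurious optima in the first place. The question has its own answer because the regressors are generated by the very Kronecker product that is being estimated. Let $R$ be the largest canonical correlation between consecutive observations. For separable errors, the general theory applied to the standardized series gives the sufficient condition $R^2<2/3$. We show that the sharp condition is $R^2<8/9$.

The gain comes from a new inequality for the stationary covariance, which replaces the condition number $1/(1-R^2)$ by its square root. It cannot be obtained by combining the restricted isometry theorem with a better change of basis, as an example will show.

Section 2 introduces two indices of the process and states the covariance inequality. The threshold is given in Section 3. Finite samples and the iteration itself are treated in Section 4. Section 5 has two numerical examples, and Section 6 concludes. The Appendix contains the proofs.

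## 2 Predictability and Separability of MAR(1)

Let $m,n\ge2$, $x_t=\operatorname{vec}(X_t)$, $e_t=\operatorname{vec}(E_t)$ and $\Phi=B\otimes A$. Throughout, $\Phi\neq0$, the spectral radii satisfy $\rho(A)\rho(B)<1$, and the $e_t$ are i.i.d. with mean zero and positive definite covariance $\Sigma$. The process is stationary, with covariance
$$\Gamma=\Sigma+\Phi\Gamma\Phi'.$$
Let $\mathcal K$ be the set of products $V\otimes U$, where $U$ is $m\times m$ and $V$ is $n\times n$. Let $\mathcal H$ be the set of such products with positive definite factors. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\|\cdot\|$ is the spectral norm.

### 2.1 Two indices

The first index is the largest canonical correlation between $x_t$ and $x_{t-1}$,
$$R=\|\Gamma^{-1/2}\Phi\Gamma^{1/2}\|<1 .$$
Its square is the predictability of the most predictable linear combination of the entries (Box and Tiao, 1977). Equivalently, $\kappa=1/(1-R^2)$ is the smallest number with $\Gamma\le\kappa\Sigma$. When $\Sigma=I$ we have $\rho(A)\rho(B)\le R\le\|A\|\|B\|$, so $R=\rho(A)\rho(B)$ for normal coefficient matrices.

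The second index measures how far the errors are from separable. Let $\chi\geq 1$ be the smallest number for which some $\Sigma_0=\Sigma_c\otimes\Sigma_r\in\mathcal H$ satisfies
$$\Sigma_0\le\Sigma\le\chi\Sigma_0 .$$
Thus $\chi=1$ under the structured covariance of Chen et al. The results depend on the two indices through
$$\omega=\frac{\chi}{\sqrt{1-R^2}} .$$
These quantities are unchanged when $X_t$ is multiplied on either side by a nonsingular matrix.

### 2.2 A property of the stationary covariance

A *frame* consists of two linearly independent $m\times m$ matrices $U_1,U_2$ and two linearly independent $n\times n$ matrices $V_1,V_2$. For a $2\times2$ matrix $z$, identified with its vectorization, put
$$\Psi_z=\sum_{i,j}z_{ij}\,V_j\otimes U_i .$$
We say that the matrices $\Psi_z$ lie in the frame. Any two elements of $\mathcal K$ lie in a common frame. Let
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\text{so that}\quad z'Jz=2\det z .$$
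Then $\Psi_z\in\mathcal K$ exactly when $z$ belongs to the cone $\mathcal C=\{z:z'Jz=0\}$.

For a symmetric $mn\times mn$ matrix $M$, define the symmetric $4\times4$ matrix $[M]$ by $z'[M]z=\operatorname{tr}(\Psi_zM\Psi_z')$. For a $4\times4$ matrix $G\ge0$, set
$$\Lambda(G)=\|G^{1/2}JG^{1/2}\|,\qquad \lambda(G)=\max\{s\ge0:\ G\ge sJ,\ G\ge -sJ\}.$$
For $G>0$, the ratio $\nu(G)=\Lambda(G)/\lambda(G)$ is a condition number that equals one on Kronecker products of $2\times2$ matrices.

**Proposition 1.** *In every frame, $\nu([\Gamma])\le\omega$.*

The direct comparison $\Sigma_0\le\Gamma\le\kappa\chi\Sigma_0$ gives only the bound $\kappa\chi$, whereas $\omega=\sqrt\kappa\,\chi$.

## 3 Estimation Criteria and Their Local Optima

Given $X_0,\dots,X_T$, define for $\Psi\in\mathcal K$ and $\Omega\in\mathcal H$
$$S(\Psi)=\frac1T\sum_{t=1}^T(x_t-\Psi x_{t-1})(x_t-\Psi x_{t-1})',$$
$$L_\Omega(\Psi)=\operatorname{tr}\{\Omega S(\Psi)\},\qquad \ell(\Psi,\Omega)=L_\Omega(\Psi)-\log\det\Omega .$$
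The least squares estimator minimizes $L=L_I$. The maximum likelihood estimator with separable covariance minimizes $\ell$, which we use whether or not $\Sigma$ is separable. The *population* criteria replace $S(\Psi)$ by its mean $\Sigma+(\Psi-\Phi)\Gamma(\Psi-\Phi)'$.

Factors with the same Kronecker product are counted as one point. A local minimum is *spurious* if it is not global. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue.

### 3.1 Below the threshold

**Theorem 2.** *Suppose $\omega<3$. For every $\Omega\in\mathcal H$, the only local minimum of the population criterion $L_\Omega$ is $\Phi$, and every other nonzero critical point is a strict saddle. The population criterion $\ell$ has exactly one local minimum. It is global, and its first component is $\Phi$.*

For separable errors the condition is $R<2\sqrt2/3$. No assumption is made on the dimensions, the ranks of $A$ and $B$, or the conditioning of $\Sigma_r$ and $\Sigma_c$.

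### 3.2 Above the threshold

**Theorem 3.** *Let $\chi\ge1$ and $0<R<1$ be any numbers with $\omega>3$. There is a Gaussian MAR(1) process with these indices for which both population criteria $L$ and $\ell$ have a spurious local minimum with positive definite Hessian. The matrices $A,B,\Sigma$ can be taken diagonal and positive definite, with $\Sigma=I$ if $\chi=1$.*

*With probability tending to one as $T\to\infty$, both sample criteria then have a spurious local minimum, and iterated least squares converges to one from a nonempty open set of starting values.*

The sharp boundary is therefore $\chi^2=9(1-R^2)$. Above it, a longer series need not remove the trap.

## 4 Finite Samples and Iterated Least Squares

### 4.1 Uniqueness of the local optimum

Let $r^2=\operatorname{tr}(\Phi\Gamma\Phi')/\operatorname{tr}\Gamma$ be the predictable share of the total variance. Let $r_0^2$ be the same share for the standardized series $\Sigma_0^{-1/2}x_t$.

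**Theorem 4.** *There is an absolute constant $C$ such that the following holds for Gaussian errors and $\omega<3$.*

*(i) If $T\ge C(m+n)/\{r(3-\omega)\}^2$, then with probability at least $1-e^{-(m+n)}$, $L$ has exactly one local minimum $\hat\Phi$. It is global, and every other nonzero critical point is a strict saddle.*

*(ii) If $T\ge C(m+n)/\{r_0(3-\omega)\}^2$, then with probability at least $1-e^{-(m+n)}$, $\ell$ has exactly one local minimum, and it is global.*

The theorem covers series much shorter than $mn$, for which the projection estimator is unavailable.

**Remark.** The order $m+n$ in (ii) cannot be lowered. If $T\le n$, then almost surely some $V$, with $U=I$, fits the first row of every $X_t$ exactly, and $\ell$ is unbounded below. The case $T\le m$ is symmetric.

### 4.2 Convergence of the iteration

Iterated least squares alternates the two maps
$$\mathcal V(U)=\Big(\sum_tX_t'UX_{t-1}\Big)\Big(\sum_tX_{t-1}'U'UX_{t-1}\Big)^{-1},$$
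$$\mathcal U(V)=\Big(\sum_tX_tVX_{t-1}'\Big)\Big(\sum_tX_{t-1}V'VX_{t-1}'\Big)^{-1}.$$
Let $\Psi^{(k)}$ be the Kronecker product after $k$ full sweeps.

**Theorem 5.** *Under the conditions of Theorem 4(i), with probability at least $1-e^{-(m+n)}$, the following holds for Lebesgue-almost every starting value of $U$ or of $V$. The iteration is well defined, $\Psi^{(k)}\to\hat\Phi$, and*
$$\limsup_{k\to\infty}\|\Psi^{(k)}-\hat\Phi\|_F^{1/k}<1/4 .$$

**Remark.** The proof also bounds the local rate of the population iteration at $\Phi$ by $\{(\omega-1)/(\omega+1)\}^2$, whatever the value of $\omega$. For separable errors this is about $0.005$ at $R=0.5$ and $0.15$ at $R=0.9$.

## 5 Numerical Examples

Both examples are computed in closed form.

### 5.1 A trap for a $2\times2$ series

Take $A=\operatorname{diag}(1,a)$, $B=RA$ and $\Sigma=D\otimes D$, where
$$R=0.96,\qquad a=1/4,\qquad D=\operatorname{diag}(1,N),\qquad N=a^{-2}\sqrt{\frac{1-R^2a^4}{1-R^2}}\approx57.04 .$$
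The four entries are independent AR(1) series. The calculation in Section A.4 applies exactly, with $\omega$ replaced by
$$\frac{1-R^2a^2}{\sqrt{(1-R^2)(1-R^2a^4)}}\approx3.37 .$$
The true autoregressive coefficients, and those at a spurious minimum of the population $L$, are respectively
$$\begin{pmatrix}0.96&0.24\\0.24&0.06\end{pmatrix}\qquad\text{and, approximately,}\qquad\begin{pmatrix}0.521&-0.130\\-0.130&0.033\end{pmatrix}.$$
The spurious fit gets two signs wrong and captures 29% of the predictable variance.

### 5.2 A process beyond restricted isometry

Take $\Sigma=I$ and
$$A=\begin{pmatrix}0&\sqrt{7/8}&0\\0&0&\sqrt7\\0&0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix}.$$
Then $\Gamma$ is diagonal, and the variances of the entries of $X_t$ are
$$(\gamma_{ij})=\begin{pmatrix}8&15/8&1\\8&8&1\\1&1&1\end{pmatrix}.$$
Hence $\omega=\sqrt8<3$, and Theorem 2 applies.

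Suppose some linear changes of basis in $U$ and in $V$ give restricted condition number $c$. Testing on matrices $U,V$ with a single nonzero entry gives positive numbers $\alpha_i,\beta_j$ with $\alpha_i\beta_j\le\gamma_{ij}\le c\,\alpha_i\beta_j$. Therefore
$$c^3\ge\frac{\gamma_{11}\gamma_{22}\gamma_{33}}{\gamma_{12}\gamma_{23}\gamma_{31}}=\frac{512}{15}>27 .$$
No such change of basis meets the restricted isometry condition $c<3$.

## 6 Conclusion

With separable errors, the population criteria of a MAR(1) process can have spurious optima only if some linear combination of its entries has at least $8/9$ of its variance explained by the previous observation. Nonseparable errors lower this level to $1-\chi^2/9$. Below it, Gaussian least squares needs no special initialization once the series is moderately long.

The threshold is sharp as a uniform guarantee, so an individual process with $\omega>3$ may still have no spurious optimum. We have not settled the boundary case $\omega=3$. Theorem 5 does not cover the four-block iteration for the likelihood, and it does not bound the number of sweeps before linear convergence begins. Higher autoregressive orders and multi-term models also remain open.

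## Appendix: Proofs of the Theorems

### A.1 Basics

The set $\mathcal K\setminus\{0\}$ is an analytic manifold, and $(U,V)\mapsto V\otimes U$ is a submersion onto it. Its tangent vectors have the form $V\otimes\dot U+\dot V\otimes U$.

If $L_\Omega$ takes a value below $L_\Omega(0)$, its linear term is a nonzero bilinear form in $(U,V)$. In that case no pair with $V\otimes U=0$ is a local minimum. This applies in every use below, so it suffices to examine nonzero products.

We use the following facts about $\Lambda$ and $\lambda$.

(a) Both are positively homogeneous and nondecreasing, and $\lambda(G_1+G_2)\ge\lambda(G_1)+\lambda(G_2)$. For the monotonicity of $\Lambda$, note that $G_1\le G_2$ gives $G_1^{1/2}=G_2^{1/2}Z$ with $\|Z\|\le1$.

(b) If $G>0$, then $G^{-1/2}JG^{-1/2}$ has two positive and two negative eigenvalues. Their smallest modulus is $1/\Lambda(G)$ and their largest is $1/\lambda(G)$.

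(c) If $P,Q\ge0$ are $2\times2$, then $(Q\otimes P)^{1/2}J(Q\otimes P)^{1/2}=\sqrt{\det P\det Q}\,J$. Hence $\Lambda(Q\otimes P)\le\lambda(Q\otimes P)$.

(d) The map $M\mapsto[M]$ is linear and order preserving. For $M_c,M_r\ge0$ we have $[M_c\otimes M_r]=Q\otimes P$, where $P_{ik}=\operatorname{tr}(U_iM_rU_k')$ and $Q_{jl}=\operatorname{tr}(V_jM_cV_l')$.

Part (i) of the next lemma is an invariant form of the $2\times2$ case of Corollary 1 of Zhang, Bi and Lavaei (2021). We give a short direct proof. Part (ii) is an inequality of Wielandt type.

**Lemma 6.** *Let $G>0$, $\nu=\nu(G)$ and $z_*\in\mathcal C\setminus\{0\}$.*

*(i) If $\nu<3$, every critical point of $(z-z_*)'G(z-z_*)$ on $\mathcal C\setminus\{0\}$ other than $z_*$ is a strict saddle.*

*(ii) Let $p,q\in\mathcal C$ be $G$-unit vectors that are both $G$-orthogonal and $J$-orthogonal to $z_*$, with $p'Jq\neq0$. Then $|p'Gq|\le(\nu-1)/(\nu+1)$.*

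*Proof.* (i) At such a critical point, $G(z-z_*)=\theta Jz$ for some $\theta\ne0$. The Hessian is $2(G-\theta J)$, restricted to the three-dimensional tangent space.

Choose coordinates in which $G=I$ and $\theta J=\operatorname{diag}(t_i)$, with $t_1\ge t_2>0>t_3\ge t_4$. Then $z_{*i}=(1-t_i)z_i$. Since $z$ and $z_*$ are in $\mathcal C$,
$$\sum t_iz_i^2=0,\qquad\sum t_i^3z_i^2=2\sum t_i^2z_i^2 .$$
Let $\tau=\min|t_i|$. Each product $t_i(t_1-t_i)(t_i+\tau)$ is nonnegative, so
$$0\le\sum t_i(t_1-t_i)(t_i+\tau)z_i^2=(t_1-\tau-2)\sum t_i^2z_i^2 .$$
Thus $\tau+2\le t_1\le\nu\tau<3\tau$, which gives $\tau>1$. It follows that $G-\theta J$ is negative definite on a two-dimensional subspace. This subspace meets the tangent space nontrivially.

(ii) Put $\gamma=p'Gq$. The vectors $z_*$, $p+q$ and $p-q$ are orthogonal for both $G$ and $J$. On their span, the eigenvalues of $J$ relative to $G$ are
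$$0,\qquad \frac{p'Jq}{1+\gamma},\qquad -\frac{p'Jq}{1-\gamma}.$$
By interlacing, the positive one lies between the two positive eigenvalues in (b), and the negative one lies between the two negative eigenvalues. Hence $(1+|\gamma|)/(1-|\gamma|)\le\nu$. ∎

### A.2 Proof of Proposition 1

The main step is the following inequality. The splitting in its proof is suggested by the norm-preserving matrix completion of Davis, Kahan and Weinberger (1982).

**Lemma 7.** *If $W,M\ge0$, $\kappa>1$ and $W+M\le\kappa W$, then*
$$\Lambda(W+M)\le\sqrt\kappa\,\Lambda(W)+\Lambda(M).$$

*Proof.* Put $u=\kappa-1$, $G=W+M$ and $K=W^{1/2}JW^{1/2}$. Since $M\le uW$, we can write $M^{1/2}=\sqrt u\,W^{1/2}Z$ with $\|Z\|\le1$.

The number $\Lambda(G)$ is the maximum of $|y'GJGy|$ over $y'Gy\le1$. For such a $y$, let $p=W^{1/2}y$, $q=M^{1/2}y$ and $w=Zq$. Then $|p|^2+|q|^2\le1$ and $|q|^2\le u|p|^2$, so $|q|^2\le u/\kappa$. Since $Gy=W^{1/2}(p+\sqrt u\,w)$,
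$$y'GJGy=\big(p'Kp+2\sqrt u\,p'Kw-w'Kw\big)+\kappa\,w'Kw .$$
The term in parentheses is the quadratic form of
$$\begin{pmatrix}1&\sqrt u\\ \sqrt u&-1\end{pmatrix}\otimes K$$
at a vector of length at most one. This matrix has norm $\sqrt\kappa\,\Lambda(W)$. The last term equals $(\kappa/u)\,q'M^{1/2}JM^{1/2}q$, whose modulus is at most $\Lambda(M)$. ∎

*Proof of Proposition 1.* Let $G_k=[\Phi^k\Gamma\Phi'^k]$ and $W_k=[\Phi^k\Sigma\Phi'^k]$. Then
$$G_k=W_k+G_{k+1}\le\kappa W_k,\qquad G_k\to0 .$$
The matrix $\Phi^k\Sigma_0\Phi'^k$ is a Kronecker product of positive semidefinite matrices. With $W_k^0=[\Phi^k\Sigma_0\Phi'^k]$, facts (a), (c) and (d) therefore give
$$\Lambda(W_k)\le\chi\Lambda(W_k^0)\le\chi\lambda(W_k^0)\le\chi\lambda(W_k).$$
Applying Lemma 7 repeatedly, and then the superadditivity of $\lambda$,
$$\Lambda(G_0)\le\sqrt\kappa\sum_{k\ge0}\Lambda(W_k)\le\omega\sum_{k\ge0}\lambda(W_k)\le\omega\lambda(G_0).\qquad∎$$

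### A.3 Proof of Theorem 2

Replacing $x_t$ by $\Omega^{1/2}x_t$ turns $L_\Omega$ into $L$ and preserves $\omega$, so we may take $\Omega=I$. Let $\Psi\ne\Phi$ be a nonzero critical point, and choose a frame with $\Psi=\Psi_z$ and $\Phi=\Psi_{z_*}$. In this frame the criterion is
$$\operatorname{tr}\Sigma+(z-z_*)'[\Gamma](z-z_*).$$
By Proposition 1 and Lemma 6(i), $\Psi$ is a strict saddle.

A local minimum $(\Psi,\Omega)$ of $\ell$ gives a local minimum of $L_\Omega$, so $\Psi=\Phi$. Then $\Omega$ is a local minimum of $\operatorname{tr}(\Omega\Sigma)-\log\det\Omega$ on $\mathcal H$. Any two points of $\mathcal H$ are joined by a geodesic
$$s\mapsto\Omega^{1/2}e^{sH}\Omega^{1/2},\qquad H=H_c\otimes I+I\otimes H_r, \tag{2}$$
with $H_c,H_r$ symmetric. Along (2) the log determinant is linear and the trace is strictly convex, as in Wiesel (2012). The function is also coercive. It therefore has exactly one local minimum, which together with $\Phi$ minimizes $\ell$ globally. ∎

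### A.4 Proof of Theorem 3

**The process.** For a large integer $N$, take $m=n=N+1$ and
$$A=\operatorname{diag}(1,aI_N),\qquad a^2=\omega/N,\qquad B=RA .$$
Let the errors be independent, with variance $\chi^2$ in position $(1,1)$ and variance one elsewhere.

The entries of $X_t$ are independent AR(1) series. They form four blocks, with coefficients $\phi_{11}=R$, $\phi_{12}=\phi_{21}=Ra$ and $\phi_{22}=Ra^2$. The first index is therefore $R$.

The choice $\Sigma_0=\chi^{-1}D\otimes D$, with $D=\operatorname{diag}(\chi,I_N)$, shows that the second index is at most $\chi$. The error variances satisfy $\sigma_{11}\sigma_{22}/(\sigma_{12}\sigma_{21})=\chi^2$, while this ratio is one for any Kronecker product. Hence the second index equals $\chi$.

**Reduction by symmetry.** Write $\Omega=\Omega_c\otimes\Omega_r$. The population criteria are invariant under conjugation of $(U,\Omega_r)$ by $\operatorname{diag}(\pm1,O)$, for any orthogonal $O$. They are separately invariant under such conjugation of $(V,\Omega_c)$. The fixed points are the block-scalar matrices, those of the form $\operatorname{diag}(b_1,b_2I_N)$.

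Split the parameter directions into the block-scalar ones, their orthogonal complement in $(U,\Omega_r)$, and their orthogonal complement in $(V,\Omega_c)$. Averaging over each group shows that, at a block-scalar point, the gradient is block-scalar and the Hessian has no cross terms among the three subspaces.

With $V\neq0$ and $\Omega_c$ fixed, the problem in $(U,\Omega_r)$ is an ordinary multivariate regression. Its Hessian at a critical point is positive definite, and the same holds with rows and columns exchanged. It therefore suffices to find a nondegenerate local minimum among block-scalar parameters, modulo the scalings of the factors.

**Least squares.** Put $U=\operatorname{diag}(u_1,u_2aI_N)$ and $V=R\operatorname{diag}(v_1,v_2aI_N)$. Up to a constant,
$$L=\sum_{i,j=1}^2w_{ij}(u_iv_j-1)^2,\qquad w_{ij}=\frac{N_iN_j\sigma_{ij}\phi_{ij}^2}{1-\phi_{ij}^2},$$
where $N_1=1$ and $N_2=N$. As $N\to\infty$, this converges to $R^2\omega f$, where
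$$f=\omega(u_1v_1-1)^2+\omega(u_2v_2-1)^2+(u_1v_2-1)^2+(u_2v_1-1)^2 .$$
Let $p=(\omega-1)/(\omega+1)$ and use the coordinates
$$u_1v_1=pe^{s+d},\quad u_2v_2=pe^{s-d},\quad u_1v_2=-pe^{s+h},\quad u_2v_1=-pe^{s-h}.$$
Then
$$f=2\omega\big(p^2e^{2s}\cosh2d-2pe^s\cosh d+1\big)+2\big(p^2e^{2s}\cosh2h+2pe^s\cosh h+1\big).$$
The origin is a critical point, with Hessian
$$4p\operatorname{diag}\{\omega-1,\ \omega(2p-1),\ 2p+1\}.$$
Since $2p-1=(\omega-3)/(\omega+1)>0$, the Hessian is positive definite. A nondegenerate local minimum persists under small $C^2$ perturbations, so $L$ has one for large $N$. Its signs differ from those of $\Phi$, so it is spurious.

**Likelihood.** Write the logarithm of the value of $\Omega$ as $\alpha/N$ on block $(2,2)$, and as $\beta_1/\sqrt N$ and $\beta_2/\sqrt N$ on the two off-diagonal blocks. On block $(1,1)$ it is then $\zeta=(\beta_1+\beta_2)/\sqrt N-\alpha/N$. With $\psi(y)=e^y-y$, and $\Omega_{ij}$ denoting the block values,
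$$\ell=N^2\psi(\alpha/N)+N\psi(\beta_1/\sqrt N)+N\psi(\beta_2/\sqrt N)+\chi^2e^\zeta-\zeta+\sum\Omega_{ij}w_{ij}(u_iv_j-1)^2 .$$
After a constant is subtracted, this converges in $C^2$ on compact sets to
$$\tfrac12(\alpha^2+\beta_1^2+\beta_2^2)+R^2\omega f .$$
So $\ell$ also has a nondegenerate local minimum with $\Psi\ne\Phi$. It is spurious because $\ell(\Phi,\Omega)<\ell(\Psi,\Omega)$.

**Samples.** Fix such an $N$. By the ergodic theorem, the sample criteria converge almost surely to the population criteria in $C^2$ on compact sets. Both spurious minima therefore persist with probability tending to one. Formula (8) below shows that a nondegenerate local minimum of $L$ attracts the iteration. ∎

### A.5 Proof of Theorem 4

In this section $c$ and $C$ denote positive absolute constants.

Let $\tilde x_t=\Sigma_0^{-1/2}x_t$ and $\tilde e_t=\Sigma_0^{-1/2}e_t$. Their covariances lie between $I$ and $9I$, because $\kappa\chi\le\omega^2<9$. Call $v\otimes u$ a product vector. Let $\eta$ be the maximum of
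$$\Big|a'\Big(\frac1T\sum_ty_tw_t'-\mathbb E\,y_tw_t'\Big)b\Big|$$
over unit product vectors $a,b$ and over the choices $y_t,w_t\in\{\tilde x_t,\tilde x_{t-1},\tilde e_t\}$.

**Lemma 8.** *For $0<s\le1$, $P(\eta>s)\le\exp\{C(m+n)-cTs^2\}$.*

*Proof.* We use the polarization argument of Basu and Michailidis (2015). The lag-$k$ autocovariance of $\tilde x_t$ has norm at most $9R^k$, and $R^2<8/9$. For fixed $a,b$, the Gaussian vectors $(a'y_t\pm b'w_t)_{t\le T}$ thus have covariance matrices of norm at most $C$.

Bernstein's inequality for Gaussian quadratic forms bounds the probability of a deviation $s/2$ by $4e^{-cTs^2}$. The expression is linear in each of the four unit factors of $a$ and $b$. Its maximum is at most twice its maximum over $1/8$-nets, which have at most $17^m$ or $17^n$ points each. A union bound completes the proof. ∎

*Proof of (i).* By Lemma 8, with the stated probability,
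$$\epsilon:=2\eta/r\le(3-\omega)/200\le0.01 .$$
The rest of the argument is deterministic. Write
$$\hat\Gamma=\frac1T\sum x_{t-1}x_{t-1}',\qquad \Xi=\frac1T\sum e_tx_{t-1}',\qquad \|\Delta\|_M^2=\operatorname{tr}(\Delta M\Delta').$$
Then $L(\Psi)=L(\Phi)+\|\Psi-\Phi\|_{\hat\Gamma}^2-2\langle\Xi,\Psi-\Phi\rangle$.

We first show that every $\Delta$ lying in some frame satisfies
$$\big|\|\Delta\|_{\hat\Gamma}^2-\|\Delta\|_\Gamma^2\big|\le\epsilon\|\Delta\|_\Gamma^2,\qquad|\langle\Xi,\Delta\rangle|\le\epsilon\|\Phi\|_\Gamma\|\Delta\|_\Gamma . \tag{3}$$
The singular value decomposition of the rearranged matrix gives
$$\Delta\Sigma_0^{1/2}=\sum_{l=1}^2Q_l\otimes P_l,\qquad\sum_l\|Q_l\|_F\|P_l\|_F\le\sqrt2\,\|\Delta\|_\Gamma .$$
If $M$ is one of the centered moment matrices in the definition of $\eta$, then $|\langle M,Q\otimes P\rangle|\le\eta\|Q\|_*\|P\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Also, the nuclear norm of a matrix product is at most the product of the Frobenius norms.

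Applied to $Q_l'Q_k\otimes P_l'P_k$, these facts bound the first expression in (3) by $2\eta\|\Delta\|_\Gamma^2$. Applied to $\Sigma_c^{1/2}Q_l\otimes\Sigma_r^{1/2}P_l$, they bound the second by $\sqrt2\,\eta\sqrt{\operatorname{tr}\Sigma_0}\,\|\Delta\|_\Gamma$. Since $\operatorname{tr}\Sigma_0\le\operatorname{tr}\Gamma=\|\Phi\|_\Gamma^2/r^2$, (3) follows.

By (3), $L(\Phi)<L(0)$ and $L$ is coercive on the closed set $\mathcal K$. Let $\hat\Phi$ be a global minimizer. The inequality $L(\hat\Phi)\le L(\Phi)$ gives $\|\hat\Phi-\Phi\|_\Gamma\le2.1\epsilon\|\Phi\|_\Gamma$. Let $g=(\hat\Phi-\Phi)\hat\Gamma-\Xi$, which is half the Euclidean gradient of $L$ at $\hat\Phi$. By (3) and the Cauchy–Schwarz inequality, for $\Delta$ in any frame,
$$|\langle g,\Delta\rangle|\le4\epsilon\|\hat\Phi\|_\Gamma\|\Delta\|_\Gamma . \tag{4}$$

We now absorb the noise into the quadratic form, using the multiplier shift familiar from trust region problems (Moré, 1993). Take any frame with $\hat\Phi=\Psi_{\hat z}$, and put $G=[\Gamma]$. The linear form $\langle g,\Psi_z\rangle$ vanishes on the tangent space at $\hat z$, so it equals $\theta\hat z'Jz$ for some $\theta$. By (b) and (4),
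$$|\theta|\,\frac{|G^{1/2}\hat z|}{\Lambda(G)}\le|\theta|\,|G^{-1/2}J\hat z|\le4\epsilon|G^{1/2}\hat z| .$$
Proposition 1 then gives $|\theta|\le12\epsilon\lambda(G)$.

For $z\in\mathcal C$ we have $2\hat z'J(z-\hat z)=-(z-\hat z)'J(z-\hat z)$. Therefore, on $\mathcal C$,
$$L(\Psi_z)=L(\hat\Phi)+(z-\hat z)'G^\circ(z-\hat z),\qquad G^\circ=[\hat\Gamma]-\theta J . \tag{5}$$
Moreover,
$$(1-13\epsilon)G\le G^\circ\le(1+13\epsilon)G,\qquad \nu(G^\circ)\le\omega\,\frac{1+13\epsilon}{1-13\epsilon}<3 . \tag{6}$$
Any other nonzero critical point shares a frame with $\hat\Phi$, and is a strict saddle by Lemma 6(i). Equations (5) and (6) also show that the Hessian at $\hat\Phi$ is at least $\|\Delta\|_\Gamma^2$ in every tangent direction $\Delta$. ∎

*Proof of (ii).* The likelihood is equivariant, so assume $\Sigma_0=I$. By Lemma 8 we may assume $\eta\le c_1r_0(3-\omega)$, where $c_1$ is a sufficiently small absolute constant.

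**Step 1: a global minimum exists.** Let $\Psi\in\mathcal K$, let $a$ be a unit product vector, and put $b=(\Psi-\Phi)'a$. The vector $b$ is a sum of two product vectors whose lengths add up to at most $\sqrt2|b|$. Hence
$$a'S(\Psi)a=\frac1T\sum_t(a'e_t-b'x_{t-1})^2\ge1-\eta-2\sqrt2\,\eta|b|+(1-2\eta)|b|^2\ge\tfrac12 .$$
Thus $\ell\ge\frac12\operatorname{tr}\Omega-\log\det\Omega$. Together with the coercivity of $L$, this shows that $\ell$ attains its minimum.

**Step 2: local minima have well-conditioned weights.** Put $Y_t=UX_{t-1}V'$ and $D_t=X_t-Y_t$. The normal equations for $U$ imply
$$\sum X_t\Omega_cX_t'=\sum D_t\Omega_cD_t'+\sum Y_t\Omega_cY_t' . \tag{7}$$
The equation for $\Omega_r$ is $n\Omega_r^{-1}=T^{-1}\sum D_t\Omega_cD_t'$. Step 1 and (7) give
$$\tfrac12(\operatorname{tr}\Omega_c)I\le n\Omega_r^{-1}\le10(\operatorname{tr}\Omega_c)I .$$
The same argument applies to $\Omega_c$. Every local minimum therefore has $\Omega$ in the open set $\mathcal D\subset\mathcal H$ on which both factors have condition number below 21. The geodesics (2) are weighted geometric means taken factor by factor. Such means are monotone and homogeneous, so $\mathcal D$ is geodesically convex.

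**Step 3: the profile criterion.** Fix $\Omega\in\mathcal D$, rescaled to have smallest eigenvalue one. The series $\Omega^{1/2}x_t$ has the same $\omega$ and $\eta$, and its value of $r$ is at least $r_0/21$. For small $c_1$, the deterministic argument in (i) applies to it.

So $L_\Omega$ has a single local minimum $\hat\Phi(\Omega)$, which is nondegenerate and hence smooth in $\Omega$. Every local minimum of $\ell$ gives a critical point in $\mathcal D$ of $\ell^*(\Omega)=\ell(\hat\Phi(\Omega),\Omega)$. It remains to show that $\ell^*$ is strictly convex along geodesics in $\mathcal D$.

**Step 4: convexity.** Work with the transformed series of Step 3, for which $I\le\Gamma\le CI$, and write $\hat\Phi=V\otimes U$. The log determinant is linear along (2). It therefore suffices to show that, for $H\ne0$, the Hessian of
$$(s,\Psi)\mapsto\operatorname{tr}\{e^{sH}S(\Psi)\}$$
at $(0,\hat\Phi)$ is positive definite.

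The matrix $H$ has an orthonormal basis of product eigenvectors. By Step 1, the second derivative in $s$ is $\operatorname{tr}\{H^2S(\hat\Phi)\}\ge\frac12\|H\|_F^2$. By part (i), the second derivative in a tangent direction $\Delta=V\otimes\dot U+\dot V\otimes U$ is at least $\|\Delta\|_F^2$.

Since $g$ is orthogonal to the tangent space, the mixed derivative is
$$2\langle g,H\Delta\rangle=2\langle g,\ H_cV\otimes\dot U+\dot V\otimes H_rU\rangle .$$
We may take $\langle\dot U,U\rangle=0$ and $\operatorname{tr}H_r=0$. Then
$$\|\Delta\|_F^2=\|V\|_F^2\|\dot U\|_F^2+\|U\|_F^2\|\dot V\|_F^2,\qquad\|H\|_F^2=m\|H_c\|_F^2+n\|H_r\|_F^2 .$$
For a unit vector $u$, identity (7) with $\Omega_c=I$ gives
$$c\,\|V\|_F^2|U'u|^2\le\frac1T\sum|Y_t'u|^2\le\frac1T\sum|X_t'u|^2\le Cn .$$
Thus $\|U\|\|V\|_F\le C\sqrt n$, and (4) yields
$$|\langle g,\dot V\otimes H_rU\rangle|\le C\epsilon\,\|U\|_F\|V\|_F\,\|\dot V\|_F\|H_r\|_F\|U\|\le C\epsilon\|\Delta\|_F\|H\|_F .$$
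The other term is bounded in the same way, using $\|V\|\|U\|_F\le C\sqrt m$. Since $\epsilon\le Cc_1$, the Hessian is positive definite when $c_1$ is small. ∎

### A.6 Proof of Theorem 5

Work on the event used in the proof of Theorem 4(i), and assume $m\le n$ by transposition. By (3), the inverses in $\mathcal U$ and $\mathcal V$ exist at all nonzero arguments. Since $L(\hat\Phi)<L(0)$, each map vanishes only on a proper linear subspace. From any start outside that subspace, $L$ drops below $L(0)$ at once. All iterates then stay in a compact subset of $\mathcal K\setminus\{0\}$.

**Convergence to a critical point.** Let $\Psi_j$ be the product after $j\geq1$ half-sweeps. Each half-sweep minimizes a quadratic over a linear subspace containing the current point, so
$$L(\Psi_j)-L(\Psi_{j+1})=\|\Psi_{j+1}-\Psi_j\|_{\hat\Gamma}^2\ge K^{-1}\|\Psi_{j+1}-\Psi_j\|_F^2 ,$$
where $K$ depends on the data.

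The Euclidean gradient at $\Psi_j$ is orthogonal to the subspace just used. Its tangential part is therefore its projection on the next subspace. That projection vanishes at $\Psi_{j+1}$, so after enlarging $K$,
$$\|\operatorname{grad}L(\Psi_j)\|_F\le K\|\Psi_{j+1}-\Psi_j\|_F .$$
Let $L_*=\lim L(\Psi_j)$. Near an accumulation point, the Łojasiewicz inequality for analytic functions states that $|L-L_*|^{1-\vartheta}\le K'\|\operatorname{grad}L\|_F$ for some $\vartheta\in(0,1)$. The step lengths there are thus bounded by a multiple of the decrements of $(L-L_*)^\vartheta$. They are summable, and $\Psi_j$ converges to a critical point, as in Absil, Mahony and Andrews (2005).

**The derivative of a sweep.** Let $F=\mathcal U\circ\mathcal V$. This map is homogeneous of degree one, so it acts on the projective space of $m\times m$ matrices. At a critical point $V\otimes U\ne0$,
$$DF=L_{UU}^{-1}L_{UV}L_{VV}^{-1}L_{VU}, \tag{8}$$
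where the factors are the Hessian blocks of $L(V\otimes U)$.

This matrix is diagonalizable. Its eigenvalues are the squared singular values of $L_{UU}^{-1/2}L_{UV}L_{VV}^{-1/2}$. One of them equals 1 and corresponds to rescaling $U$. The others belong to the projective map. They are all below 1 at a nondegenerate local minimum, and at least one exceeds 1 at a strict saddle.

At $\hat\Phi$, equation (5) identifies the largest remaining singular value as the maximum of $|p'G^\circ q|$. Here $p$ and $q$ represent $V\otimes\dot U$ and $\dot V\otimes U$ in the frame $(U,\dot U;V,\dot V)$, and are $G^\circ$-unit vectors that are $G^\circ$-orthogonal to $\hat z$. By Lemma 6(ii) and (6), this maximum is below $1/2$. That proves the stated rate. For the population iteration, the same argument applies with $[\Gamma]$ in place of $G^\circ$.

**Preimages of null sets are null.** The Jacobian determinant of $F$ is a rational function of $U$ and the data. We show that it is not identically zero.

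Take $X_0=X_1=(I_m,0)$. Let $X_3,X_5,\dots,X_{2\lceil n/m\rceil-1}$ vanish on the first $m$ columns, with rows that together span the remaining $n-m$ coordinates. Set all other $X_t$ to zero. This is possible because we may assume $T\ge m+n\ge2\lceil n/m\rceil$. For invertible $U$,
$$\mathcal V(U)=\operatorname{diag}\big(\tfrac12U'^{-1},0\big),\qquad F(U)=U .$$

The data have a density, so almost surely $DF$ is nonsingular at almost every $U$. It follows that $D\mathcal U$ has full row rank almost everywhere. Hence preimages of null sets under $F$ and under $\mathcal U$ are null.

**Saddles are avoided.** We adapt the argument of Lee et al. (2019), without requiring $F$ to be invertible. In a projective chart at a strict saddle, write $F(y)=Dy+h(y)$, with $D$ diagonal. Split $y=(y^+,y^-)$ so that the eigenvalues of $D$ are at least $1+3\delta$ on $y^+$, for some $\delta>0$, and lie in $[0,1]$ on $y^-$. Choose a closed ball on which $h$ is $\delta$-Lipschitz for the norm $\max(|y^+|,|y^-|)$.

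Suppose the difference $d\ne0$ of two points in the ball satisfies $|d^+|\ge|d^-|$. Then the difference of their images has the same property, and $|d^+|$ grows by a factor of at least $1+2\delta$. The closed set of points whose orbits never leave the ball therefore meets each translate of the $y^+$-space at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all strict saddles. An orbit converging to a strict saddle eventually remains in one of them, so its starting value lies in a countable union of preimages of null sets. By Theorem 4(i), every other orbit converges to $\hat\Phi$. ∎
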